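# Subpolynomial tails for random approximate $t$-designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge2$, and let $\mathcal S\subset U(d)$ consist of $n$ independent Haar random gates, with or without their inverses. The moment operators of $\mathcal S$ split into blocks indexed by irreducible representations, of dimensions $d_\lambda$. Dulian and Sawicki conjectured that the upper tail of the norm of a block is exponentially small in $d_\lambda$, as in their Gaussian model. We show that for fixed $n$ it is not even polynomially small. For all sufficiently large blocks, the norm exceeds $1-1/\log d_\lambda$ with probability at least $\exp(-(\log d_\lambda)^{1-1/(nd^2+4)})$. Moreover, the expected number of singular values above any fixed level $\alpha<1$ is $d_\lambda^{1-o(1)}$. We also find how many gates are needed to restore a power law. The probability that the norm exceeds a fixed $\alpha\in(0,1)$ is $d_\lambda^{-o(1)}$ when $n=o(\log\log d_\lambda)$. It decays faster than every power of $d_\lambda$ if and only if $n/\log\log d_\lambda\to\infty$.

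## 1 Introduction and Main Results

A finite set of quantum gates is an approximate $t$-design when averaging over it nearly reproduces the first $t$ moments of the Haar measure. The error is measured by the norm of a moment operator. If this norm stays away from $1$ uniformly in $t$, the set has a spectral gap. Universal symmetric sets with algebraic entries have a gap [4], and Gamburd, Jakobson and Sarnak asked whether Haar-almost every set does [3]. Dulian and Sawicki [1] approached this question through a Gaussian random matrix model, and conjectured that the tail bounds of the model hold for the gates themselves. In this paper we study how much tail decay is really available.

We use the notation of [1]. The dimension $d\geq 2$ is fixed throughout, and $U_1,\dots,U_n$ are independent Haar random elements of $U(d)$. All our results hold in both of the following settings:

- the *Haar random gate-set* $\mathcal S=\{U_1,\dots,U_n\}$;
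- the *symmetric Haar random gate-set* $\mathcal S=\{U_1^{\pm1},\dots,U_n^{\pm1}\}$.

Let $\Lambda$ be the set of nonzero non-increasing sequences $\lambda\in\mathbb Z^d$ with sum zero. These label the nontrivial irreducible representations $\pi_\lambda$ of $PU(d)$, and we write $d_\lambda=\dim\pi_\lambda$. The blocks of the moment operators and their norms are
$$
T_{\nu_\mathcal S,\lambda}=\frac1{|\mathcal S|}\sum_{U\in\mathcal S}\pi_\lambda(U),\qquad \delta(\nu_\mathcal S,\lambda)=\|T_{\nu_\mathcal S,\lambda}\|.
$$
We denote by $\tau_\lambda(\alpha)$ the fraction of the singular values of $T_{\nu_\mathcal S,\lambda}$ that exceed $\alpha$.

It is proved in [1] that, for fixed $\lambda$ and $n\to\infty$, the matrix $\sqrt{|\mathcal S|}\,T_{\nu_\mathcal S,\lambda}$ converges in distribution to a Gaussian or Ginibre matrix. Conjecture 1 of [1] extends the tail bounds of this limit to finite $n$. Each of its two parts implies, for fixed $n$ and large $d_\lambda$, that
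$$
\mathbb P\Big(\delta(\nu_\mathcal S,\lambda)>\frac{2+\epsilon}{\sqrt{|\mathcal S|}}\Big)\le\frac12e^{-d_\lambda\epsilon^2/4}.\tag{1}
$$
The intended application is a Borel–Cantelli argument over $\lambda$, for which a sufficiently large negative power of $d_\lambda$ would be enough.

Such a power law is a natural guess. Gates close to the identity produce large singular values at low frequencies (compare [13, Remark 1.7]). Placing all gates within a small multiple of $1/(\lambda_1-\lambda_d)$ of the identity has polynomially small probability and makes the norm close to $1$. This already contradicts (1) when $(2+\epsilon)/\sqrt{|\mathcal S|}<1$, but it is consistent with a power law. For random permutation matrices the tails are indeed polynomial [11, 12]. In our setting, the spectrum of a large block follows the Kesten–McKay law [1, 10], and each fixed moment converges in expectation at a power rate [9].

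The known upper bounds on the norm concern other regimes. Matrix concentration gives tails of the form $d_\lambda e^{-cn}$ [2], and sharp norm estimates once $n$ exceeds a power of $\log d_\lambda$ [5]. Strong convergence is known for many representations when $d\to\infty$ [6, 7]. We refer to [8] for a discussion of the case of a fixed group.

Our main result, proved in Section 4, is that no power law holds for any fixed number of gates.

**Theorem 1.** *Fix $d\ge2$ and $n\ge1$, and put*
$$
p_\lambda=\exp\Big(-(\log d_\lambda)^{1-\frac1{nd^2+4}}\Big).
$$
*For every $\lambda\in\Lambda$ with $d_\lambda$ sufficiently large in terms of $d$ and $n$,*
$$
\mathbb P\Big(\tau_\lambda\big(1-1/\log d_\lambda\big)\ge p_\lambda\Big)\ge p_\lambda .
$$
*In particular, for every fixed $\alpha\in(0,1)$, both $\mathbb P(\delta(\nu_\mathcal S,\lambda)>\alpha)$ and $\mathbb E\,\tau_\lambda(\alpha)$ equal $d_\lambda^{-o(1)}$ as $d_\lambda\to\infty$.*

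Thus, whenever $|\mathcal S|\ge5$ and $0<\epsilon<\sqrt{|\mathcal S|}-2$, the right side of (1) cannot be replaced by $Cd_\lambda^{-c}$ for any $c>0$. (For the remaining parameters the event in (1) is empty.) Taking $\lambda=(j,0,\dots,0,-j)$ shows that $\sum_\lambda\mathbb P(\delta(\nu_\mathcal S,\lambda)>\alpha)$ diverges for every $\alpha<1$. Hence the Borel–Cantelli argument of [1] cannot be transferred from the model to the gates.

Theorem 1 also limits other methods. Let $|\mathcal S|\geq3$, and let $f\ge0$ be a smooth function that vanishes on the support of the Kesten–McKay law and has $f(1)>0$. The expected normalized trace of $f(|T_{\nu_\mathcal S,\lambda}|)$ is then $d_\lambda^{-o(1)}$. The proofs of strong convergence in [12, 14] rest on power-saving estimates for such traces, and here those estimates are false.

We derive Theorem 1 from a bound that is uniform in the number of gates.

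**Theorem 2.** *There are $c,C>0$ depending only on $d$ with the following property. Let $n,m\ge1$ be integers, and let $\lambda\in\Lambda$ satisfy $d_\lambda\ge C$ and*
$$
C\,m^3\binom{nd^2+m}{m}\log\log d_\lambda\le\log d_\lambda .\tag{2}
$$
*Then*
$$
\mathbb P\Big(\tau_\lambda\big(1-1/\log d_\lambda\big)\ge d_\lambda^{-1/m}\Big)\ge c^n\,d_\lambda^{-nd^2/m}.
$$

This gives a subpolynomial tail as long as $n=o(\log\log d_\lambda)$. In Section 5 we prove that this range has the right order.

**Theorem 3.** *For every $\alpha\in(0,1)$ there are $c,C>0$, depending only on $d$ and $\alpha$, such that for $d_\lambda\ge C$ and $n\ge C\log\log d_\lambda$,*
$$
\mathbb P\big(\delta(\nu_\mathcal S,\lambda)>\alpha\big)\le d_\lambda^{-cn/\log\log d_\lambda}.
$$

**Corollary 4.** *Fix $d\ge2$ and $\alpha\in(0,1)$, and define $\kappa$ by $\mathbb P(\delta(\nu_\mathcal S,\lambda)>\alpha)=d_\lambda^{-\kappa}$. Along any sequence of pairs $(n,\lambda)$ with $d_\lambda\to\infty$:*

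1. *if $n/\log\log d_\lambda\to0$, then $\kappa\to0$;*
2. *$\kappa\to\infty$ if and only if $n/\log\log d_\lambda\to\infty$.*

The exceptional gate-sets in Theorem 1 approach the identity as $d_\lambda$ grows. They therefore do not disprove the almost sure spectral gap or strong convergence. We do not claim that the exponent in $p_\lambda$ is optimal. Theorem 3 concerns a fixed level $\alpha$, not the level $(2+\epsilon)/\sqrt{|\mathcal S|}$.

The idea behind Theorem 2 is as follows. The representation $\pi_\lambda$ resolves distances down to about $1/k$, where $k=\lambda_1-\lambda_d$. We put the gates at the much larger distance $k^{-1/m}$ from the identity. At resolution $1/k$ they then behave like generators of a nilpotent group of class $m$. Such a group is amenable, so its averaging operator has norm one [15]. The smallness of iterated commutators is classical, and underlies the almost laws of Thom [16]. Sublevel estimates for polynomials were applied to word maps in [17], and to nilpotent groups in [18].

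The proof of Theorem 3 passes from separation of words to a trace bound, as in [3, 4]. It needs separation only for a recursively defined family of words, modelled on Zimin words [19].

Statements called Facts are quoted from the literature. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$, and in Section 5 also on $\alpha$.

## 2 Moment operators and characters

We write $\mu$ for the Haar probability measure, $\chi_\lambda$ for the character of $\pi_\lambda$, and $\mathrm{tr}$ for the normalized trace.

**Fact 1** ([20]; see also [1, Section 2]). *The irreducible representation of $U(j)$ with highest weight $y$ has dimension*
$$
d_y=\prod_{a<b}\frac{y_a-y_b+b-a}{b-a}.
$$
*The representation of $U(j+1)$ with highest weight $\xi$ restricts to $U(j)$ as the multiplicity-free sum over all $y$ with $\xi_{a+1}\le y_a\le\xi_a$. For $\lambda\in\Lambda$, the representation $\pi_\lambda$ occurs in $(U\otimes\bar U)^{\otimes t}$, where $t$ is the sum of the positive entries of $\lambda$.*

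From now on $k=\lambda_1-\lambda_d\ge2$. We have
$$
k\le d_\lambda\le k^{d^2}.\tag{3}
$$
The upper bound follows from the dimension formula. For the lower bound, the highest weight vector generates a representation of dimension $k+1$ of the copy of $SU(2)$ acting on the first and last coordinates.

We equip $PU(d)$ with the bi-invariant metric
$$
\mathrm{dist}(U,V)=\|U\otimes\bar U-V\otimes\bar V\|=\|\mathrm{Ad}_U-\mathrm{Ad}_V\|,
$$
where $\mathrm{Ad}$ is the adjoint representation on $\mathfrak{su}(d)$. If $z_1,\dots,z_d$ are the eigenvalues of $U^{-1}V$, then $\mathrm{dist}(U,V)=\max_{a,b}|z_a-z_b|$.

**Lemma 5.** *For $\lambda\in\Lambda$ and $U\in U(d)$,*
$$
\Big|\frac{\chi_\lambda(U)}{d_\lambda}-1\Big|\le dk\,\mathrm{dist}(U,1),\qquad \frac{|\chi_\lambda(U)|}{d_\lambda}\le\frac{2^{d-1}}{k\,\mathrm{dist}(U,1)}.
$$

*Proof.* The first bound follows from the last statement of Fact 1, since $t\le dk$.

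For the second, take $U$ diagonal with $|z_1-z_2|=\mathrm{dist}(U,1)$. Define random weights $\lambda^{(d)}=\lambda,\lambda^{(d-1)},\dots,\lambda^{(2)}$ as follows. Given $\lambda^{(j+1)}=\xi$, let $\lambda^{(j)}$ be the interlacing weight $y$ with probability $d_y/d_\xi$. For a weight $y$ of length $j$, put $s(y)=y_1-y_j+j-1$.

An irreducible representation of $U(2)$ has dimension $s(y)$, and its character at $\mathrm{diag}(z_1,z_2)$ has modulus at most $2/|z_1-z_2|$. The remaining diagonal entries of $U$ act by a phase on each summand of the iterated restriction. Hence
$$
\frac{|\chi_\lambda(U)|}{d_\lambda}\le\frac2{|z_1-z_2|}\,\mathbb E\frac1{s(\lambda^{(2)})}.
$$

Fix $\lambda^{(j+1)}=\xi$, where $j\ge2$, and write $d_y=s(y)Q(y)$. By the dimension formula, $Q$ is positive on the box of interlacing weights, non-decreasing in $y_1$, and non-increasing in $y_j$. Let $\mathbb E_Q$ denote the average over this box with weights proportional to $Q$. Monotonicity gives
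$$
\mathbb E_Q\,y_1\ge\frac{\xi_1+\xi_2}2,\qquad \mathbb E_Q\,y_j\le\frac{\xi_j+\xi_{j+1}}2 .
$$
Since $\xi_2\ge\xi_j$ and $j-1\ge j/2$, we get $\mathbb E_Q\,s(y)\ge s(\xi)/2$. Therefore
$$
\mathbb E\Big[\frac1{s(\lambda^{(j)})}\,\Big|\,\lambda^{(j+1)}=\xi\Big]=\frac{\sum_yQ(y)}{\sum_ys(y)Q(y)}\le\frac2{s(\xi)}.
$$
Iteration gives $\mathbb E[1/s(\lambda^{(2)})]\le2^{d-2}/k$. ∎

A *letter* is one of the $2n$ symbols $U_i^{\pm1}$, and $i$ is its *label*. A *word* $w$ is a string of letters, and $|w|$ is its length. We use the same symbol for a word and for its value in the group.

Let $u_L=s_L\cdots s_1$ be a random word with independent letters. In the symmetric setting each letter is uniform among all $2n$ letters. In the other setting $s_j$ is uniform among the $U_i$ for odd $j$, and among the $U_i^{-1}$ for even $j$.

Fix the gates and write $T=T_{\nu_\mathcal S,\lambda}$. Then $Z=\mathbb E\,\pi_\lambda(u_L)$ is the alternating product $\cdots T^*T$ with $L$ factors, so $Z^*Z=(T^*T)^L$. For independent copies $u,v$ of $u_L$ we obtain
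$$
\mathrm{tr}\,(T^*T)^L=\mathbb E_{u,v}\,\frac{\operatorname{Re}\chi_\lambda(u^{-1}v)}{d_\lambda}.\tag{4}
$$

## 3 Tools

**Cayley coordinates.** We parametrize a skew-Hermitian matrix $X$ by $x\in\mathbb R^{d^2}$, setting $X_{aa}=ix_{aa}$ and $X_{ab}=x_{ab}+ix_{ba}$ for $a<b$. The Cayley transform
$$
\mathcal C(X)=(1+X)(1-X)^{-1}
$$
is a diffeomorphism onto an open subset of $U(d)$, and $\mathcal C(X)^{-1}=\mathcal C(-X)$. In these coordinates the Haar measure has a continuous positive density.

**Small values of polynomials.** We use the multivariate Remez inequality.

**Fact 2** ([21]). *Let $K\subset\mathbb R^D$ be a convex body, and let $E\subset K$ have positive volume. Every real polynomial $Q$ of degree at most $m$ satisfies*
$$
\sup_K|Q|\le\Big(\frac{4D\,\mathrm{vol}\,K}{\mathrm{vol}\,E}\Big)^m\sup_E|Q|.
$$

**Lemma 6.** *Let $Q\ne0$ be a polynomial in $D$ variables with integer coefficients and degree at most $m$. Then $\{|Q|\le\eta\}$ occupies at most a fraction $8D\eta^{1/m}$ of $[-1,1]^D$.*

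*Proof.* Choose a monomial of $Q$ of maximal degree $j$, and substitute $x_a=\cos\theta_a$. The Fourier coefficient at the exponent vector of this monomial is $2^{-j}$ times its coefficient in $Q$. Thus $\sup_{[-1,1]^D}|Q|\ge2^{-m}$, and Fact 2 applies. ∎

Put $p=d^2-1$ and $\sigma=1/(4d)$. We regard $\mathrm{Ad}_U$ as a real orthogonal $p\times p$ matrix. Let $\mathcal F$ be the real span of its entries and the constant function.

**Lemma 7.** *Let $\Phi\neq0$ be a $p\times p$ matrix with entries in $\mathcal F$, and let $U$ be Haar random. Then*
$$
\mathbb E\,\|\Phi(U)\|^{-\sigma}\le C\big(\mathbb E\,\|\Phi(U)\|_{\rm HS}^2\big)^{-\sigma/2}.
$$

*Proof.* By passing to the entry of largest $L^2$ norm, it suffices to prove $\mathbb E|f|^{-\sigma}\le C$ for $f\in\mathcal F$ with $\|f\|_2=1$.

Cover $U(d)$ by finitely many charts $V\mathcal C(X)$ with $x\in[-1,1]^{d^2}$. By analyticity, the supremum over a chart is a norm on the finite-dimensional space $\mathcal F$. So $\sup|f|\ge c$ on each chart.

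On a chart, $|\det(1-X)|^2f$ is a real polynomial of degree at most $2d$, and $1\le|\det(1-X)|\le C$. Fact 2 gives $\mu\{|f|\le y\}\le Cy^{1/(2d)}$ for all $y>0$. The claim follows because $\sigma<1/(2d)$. ∎

**Sums of random projections.** We also need the matrix Chernoff bound.

**Fact 3** ([22, Theorem 1.1]). *Let $P_1,\dots,P_B$ be independent random orthogonal projections on $\mathbb C^N$, and let $a=\|\sum_i\mathbb EP_i\|$. Then $\mathbb P(\|\sum_iP_i\|\ge y)\le N(ea/y)^y$ for $y>0$.*

## 4 Gate-sets with many large singular values

### 4.1 Taylor expansions of words

Fix integers $m,L\ge1$ and put
$$
D=nd^2,\qquad M=\binom{D+m}m,\qquad A=16dL,\qquad H=4d^4Mm\log A .
$$
We will use the crude bounds
$$
16D\le e^H,\qquad 8dA^{m+1}\le e^H,\qquad 2^{d+2}\le e^H.\tag{5}
$$

A point $x\in[-1,1]^D$ specifies skew-Hermitian matrices $X_1,\dots,X_n$. For $0<r\le1/(2A)$ consider the gates $U_i=\mathcal C(rX_i)$. Then
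$$
U_i^{\pm1}=1+2\sum_{j\ge1}(\pm rX_i)^j.
$$
So every word $u$ of length $L$ has an expansion
$$
u\otimes\bar u=1+\sum_{j\ge1}r^jW_j^u(x).
$$
The entries of $W_j^u$ are homogeneous polynomials of degree $j$ with coefficients in $\mathbb Z[i]$. We call the tuple of polynomial matrices $(W_1^u,\dots,W_m^u)$ the *jet* of $u$. It depends only on the word, and not on the values of $r$ and $x$.

**Lemma 8.** *Words of length $L$ have the following properties.*

1. *$\|W_j^u(x)\|\le A^j$ for all $j\geq1$ and $x\in[-1,1]^D$.*
2. *There are at most $e^H$ distinct jets.*
3. *There is a Borel set $\Omega$, occupying at least half of $[-1,1]^D$, such that the following holds. If the jets of $u$ and $v$ first differ in degree $j\le m$, then $\|W_j^u(x)-W_j^v(x)\|\ge e^{-3mH}$ for all $x\in\Omega$.*

*Proof.* For a matrix of polynomials, add the moduli of all coefficients in a row or column. Let $\|\cdot\|_*$ be the largest of these sums. This norm is submultiplicative. It bounds every coefficient, and it bounds the operator norm at every point of the cube.

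Both $X_i\otimes1$ and $1\otimes\bar X_i$ have $\|\cdot\|_*\le2d$. Since $u\otimes\bar u$ is a product of $2L$ Cayley transforms,
$$
1+\sum_{j\ge1}A^{-j}\|W_j^u\|_*\le\Big(\frac{1+2d/A}{1-2d/A}\Big)^{2L}\le e^{4/7}<2.
$$
Hence $\|W_j^u\|_*\le A^j$, which proves part 1.

A jet is specified by at most $d^4M$ Gaussian integers of modulus at most $A^m$. The number of jets is therefore at most $(2A^m+1)^{2d^4M}\le e^H$.

For each pair of distinct jets, choose a nonzero real or imaginary part of an entry of their first nonzero difference. Remove from the cube the set where this integer polynomial has modulus at most $e^{-3mH}$. By Lemma 6 and (5), the total fraction removed is at most $e^{2H}\cdot8De^{-3H}\le1/2$. ∎

### 4.2 The lower bounds

Characters take negative values, so words at distance about $1/k$ could cancel the positive terms in (4). We choose $r$ so that no pair of words lies at such a distance.

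*Proof of Theorem 2.* Take $L=\lceil(\log d_\lambda)^2\rceil$. For large $d_\lambda$ we have $\log A\le3\log\log d_\lambda$. By (3), condition (2) with $C\ge132d^6$ implies
$$
\log k\ge11m^2H.\tag{6}
$$
Define $r$ by $kr^m=e^{(3m+2)H}$. Then (6) gives
$$
k^{-1/m}\le r\le e^{-6mH}.
$$
Take any $x\in\Omega$ and let $U_i=\mathcal C(rX_i)$. We estimate the terms of (4).

If $u$ and $v$ have the same jet, then $\mathrm{dist}(u,v)\le4(Ar)^{m+1}$ by Lemma 8. Using (5),
$$
dk\,\mathrm{dist}(u,v)\le4dA^{m+1}\,r\,e^{(3m+2)H}\le\tfrac12e^{3(1-m)H}\le\tfrac12 .
$$
Lemma 5 gives $\operatorname{Re}\chi_\lambda(u^{-1}v)/d_\lambda\ge1/2$.

If their jets first differ in degree $j\le m$, then
$$
\mathrm{dist}(u,v)\ge r^j\big(e^{-3mH}-4A^{m+1}r\big)\ge\tfrac12r^me^{-3mH}=\frac{e^{2H}}{2k}.
$$
Lemma 5 now gives $|\chi_\lambda(u^{-1}v)|/d_\lambda\le2^de^{-2H}\le e^{-H}/4$.

There are at most $e^H$ jets. By the Cauchy–Schwarz inequality, two independent copies of $u_L$ have the same jet with probability at least $e^{-H}$. Thus (4) yields
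$$
\mathrm{tr}\,(T^*T)^L\ge\tfrac12e^{-H}-\tfrac14e^{-H}=\tfrac14e^{-H}.
$$
All singular values of $T$ are at most $1$, and $(1-1/\log d_\lambda)^{2L}\le d_\lambda^{-2}$. Consequently, by (3) and (6),
$$
\tau_\lambda(1-1/\log d_\lambda)\ge\tfrac14e^{-H}-d_\lambda^{-2}\ge e^{-2H}\ge d_\lambda^{-1/m}.
$$

This holds whenever the Cayley coordinates of the gates lie in $r\Omega$. That set has volume at least $r^D$, and the Haar density on it is at least $c^n$. Its probability is therefore at least $c^nr^D\ge c^nd_\lambda^{-D/m}$. ∎

*Proof of Theorem 1.* Take $m=\lfloor(\log d_\lambda)^{1/(D+7/2)}\rfloor$. Since $m^3\binom{D+m}m\le(m+1)^{D+3}$, condition (2) holds for large $d_\lambda$. Both $c^nd_\lambda^{-D/m}$ and $d_\lambda^{-1/m}$ eventually exceed $p_\lambda$. The last assertion follows because $p_\lambda=d_\lambda^{-o(1)}$ and, eventually, $\mathbb E\,\tau_\lambda(\alpha)\ge p_\lambda^2$. ∎

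## 5 Polynomial tails for larger gate-sets

Fix $\alpha\in(0,1)$. Throughout this section $k$ is large in terms of $d$ and $\alpha$. Set
$$
\beta=\frac{\alpha^2}{2048},\qquad b=\Big\lceil\frac{2000}\beta\Big\rceil,\qquad\rho=k^{-1/2},
$$
$$
\ell=\Big\lfloor\frac{\sigma\log k}{8\log(8b)}\Big\rfloor,\qquad J=\Big\lceil\frac{\log(2\ell)}{\log1.4}\Big\rceil,\qquad n_0=\Big\lceil\frac{100bJ}\beta\Big\rceil.
$$
Then $\ell\geq c\log k$ and $n_0\le C\log\log k$. In Sections 5.1–5.3 we work with exactly $n=n_0$ gates.

### 5.1 A separated family of words

An ordering of the labels defines disjoint *batches* $I_1,\dots,I_J$, where $I_j$ consists of the labels in positions $(j-1)b+1,\dots,jb$.

Let $\mathcal W_0$ contain only the empty word. Let $\mathcal W_j$ consist of the empty word and all words
$$
v\,s\,u,\qquad u,v\in\mathcal W_{j-1},\quad s\text{ a letter with label in }I_j.
$$
This decomposition is unique, since $s$ is the only letter with label in $I_j$. The family $\mathcal W_j$ is closed under inversion, and its words have length less than $2^j$.

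Although these words are long, they satisfy a small-ball estimate whose exponent does not depend on $j$.

**Lemma 9.** *For a fixed ordering and distinct $w,w'\in\mathcal W_j$, we have $\mathbb E\,\mathrm{dist}(w,w')^{-\sigma}\le C^j$.*

*Proof.* We use induction on $j$. For Haar random $U$, the matrix $O=\mathrm{Ad}_U$ satisfies $\mathbb EO=0$ and the orthogonality relations $\mathbb E\,O_{ae}O_{a'e'}=\delta_{aa'}\delta_{ee'}/p$.

Suppose first that one word is empty, or that their letters from $I_j$ have different labels. Then some gate occurs exactly once in $w^{-1}w'$, so $w^{-1}w'$ is Haar distributed. Lemma 7, applied to $O-1$, bounds the expectation by a constant.

Otherwise $w=vsu$ and $w'=v's^{\pm1}u'$. Condition on the gates in the earlier batches, and put
$$
O=\mathrm{Ad}_s,\qquad R=\mathrm{Ad}_{v'^{-1}v},\qquad R'=\mathrm{Ad}_{u'u^{-1}}.
$$
If the sign is negative, the distance is $\|RO-O^TR'\|$, and
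$$
\mathbb E\|RO-O^TR'\|_{\rm HS}^2=2p-2\,\mathrm{tr}(RR')\ge2p-2.
$$
Lemma 7 again gives a constant.

If the sign is positive, the distance is $\|RO-OR'\|$. With $a=\mathrm{tr}\,R$ and $a'=\mathrm{tr}\,R'$ we have
$$
\mathbb E\|RO-OR'\|_{\rm HS}^2=2p(1-aa').
$$
Since $\mathrm{Tr}\,\mathrm{Ad}_V=|\mathrm{Tr}\,V|^2-1$, both $a$ and $a'$ lie in $[-1/3,1]$. It follows that $1-aa'\ge\frac23\max(1-a,1-a')$. Also $\|R-1\|_{\rm HS}^2=2p(1-a)$, and likewise for $R'$. By Lemma 7, the conditional expectation of $\mathrm{dist}(w,w')^{-\sigma}$ is at most
$$
C\max\{\mathrm{dist}(u,u'),\mathrm{dist}(v,v')\}^{-\sigma}.
$$
At least one of these two pairs consists of distinct words, so the induction hypothesis applies. ∎

Let $\mathcal D$ be the following event: for every ordering and every $j\le J$, distinct words in $\mathcal W_j$ of length at most $\ell$ are at distance at least $2\rho$.

A word in $\mathcal W_j$ of length $h$ is specified by a binary tree with $h$ nodes and one of $2b$ letters at each node. There are at most $4^h$ such trees, hence at most $2(8b)^\ell$ words of length at most $\ell$. By Lemma 9 and Markov's inequality,
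$$
\mathbb P(\mathcal D^c)\le n_0!\,J\cdot4(8b)^{2\ell}\cdot C^J(2\rho)^\sigma\le k^{-\sigma/5}.\tag{7}
$$
Here we used $(8b)^{2\ell}\le k^{\sigma/4}$ and $n_0!\,JC^J=k^{o(1)}$.

### 5.2 Expansion of small sets

Put $N=2^{\ell/3}$. Call a Borel set $E\subset PU(d)$ *small* if every subset of $E$ with pairwise distances at least $2\rho$ has at most $N$ elements.

**Lemma 10.** *On the event $\mathcal D$, every small set $E$ satisfies*
$$
\sum_{i=1}^n\mu(E\cap U_iE)\le\beta n\,\mu(E).
$$

*Proof.* Fix the gates and suppose that $E$ is a counterexample. We will find too many separated words that take one point of $E$ into $E$.

*Step 1: minimum degree.* For $x\in E$, let $\deg x$ be the number of letters $s$ with $sx\in E$. Deleting all points of degree less than $\beta n$ does not decrease the positive quantity
$$
\sum_i\mu(E\cap U_iE)-\beta n\,\mu(E).
$$
Repeat this deletion countably many times and take the intersection. We may thus assume that $\mu(E)>0$ and $\deg x\ge\beta n$ for every $x\in E$. Let $\omega$ be the probability measure on $E$ with density proportional to $\deg x$.

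*Step 2: a move for each batch.* Order the labels uniformly at random. Let $\deg_jx$ count the letters with label in $I_j$ that take $x$ into $E$. Call $x$ *$j$-light* if $\deg_jx\le\frac{4b}{3n}\deg x$. Define
$$
q_j(x,s)=\frac{3n}{4b\deg x}
$$
when $s$ has label in $I_j$ and both $x$ and $sx$ are $j$-light points of $E$. Put $q_j(x,s)=0$ otherwise. Writing $q_j(x)=\sum_sq_j(x,s)$, we have
$$
q_j(x,s)\le\tfrac12,\qquad q_j(x)\le1,\qquad \deg(x)\,q_j(x,s)=\deg(sx)\,q_j(sx,s^{-1}).\tag{8}
$$

We claim that for every $x\in E$,
$$
\mathbb E\,[q_j(x)\mid I_1,\dots,I_{j-1}]\ge0.7.\tag{9}
$$
The earlier batches use at most $\beta n/100$ labels. So at least $0.98\deg x$ letters taking $x$ into $E$ have unused labels. For each such letter $s$, its label enters $I_j$ with probability at least $b/n$.

Condition on this happening. Take $y\in\{x,sx\}$ and put $a=b\deg(y)/n\ge2000$. Then $\deg_jy\le2+Y$, where $Y$ is a sum of $b-1$ draws without replacement from a list of numbers in $\{0,1,2\}$. We have $\mathbb EY\le1.02a$ and $\operatorname{Var}Y\le2\,\mathbb EY$. By Chebyshev's inequality, $y$ fails to be $j$-light with probability at most
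$$
\frac{2.04a}{(0.31a)^2}<0.02.
$$
The left side of (9) is therefore at least $0.98\cdot\frac34\cdot0.96>0.7$.

*Step 3: a recursive walk.* Given an ordering and $x\in E$, the *level-$j$ procedure* outputs a random word $w\in\mathcal W_j$ with $wx\in E$. At level $0$ it outputs the empty word. At level $j\geq1$ it does the following.

1. Run the level-$(j-1)$ procedure from $x$ to obtain $u$, and put $y=ux$.
2. With probability $1-q_j(y)$, discard $u$, output the empty word and stop. Otherwise select a letter, each $s$ having probability $q_j(y,s)$.
3. Run a fresh level-$(j-1)$ procedure from $sy$ to obtain $v$, and output $vsu$.

Let $P_j(x,w)$ be the probability of the output $w$. Then
$$
P_j(x,vsu)=P_{j-1}(x,u)\,q_j(ux,s)\,P_{j-1}(sux,v).
$$
Induction and (8) give
$$
P_j(x,w)\le2^{-|w|},\qquad\deg(x)\,P_j(x,w)=\deg(wx)\,P_j(wx,w^{-1}).\tag{10}
$$

From now on let $x$ have law $\omega$. By (10) and invariance of $\mu$, the pair $(wx,w^{-1})$ has the same law as $(x,w)$. In particular $y$ has law $\omega$. By (8), the law of $sy$, restricted to the event that a letter is selected, is $q_j\,d\omega$.

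Let $h_j(x)=\sum_w|w|P_j(x,w)$. By these symmetries, each of $u$ and $v$ contributes $\int q_jh_{j-1}\,d\omega$ to the mean length of the output. Hence
$$
\int h_j\,d\omega=\int q_j\,(1+2h_{j-1})\,d\omega .
$$
The function $h_{j-1}$ depends only on the earlier batches. Averaging over the ordering and applying (9) repeatedly, we get
$$
\mathbb E\int h_J\,d\omega\ge0.7\cdot1.4^{J-1}\ge\ell.
$$
Fix an ordering for which $\int h_J\,d\omega\ge\ell$.

*Step 4: the contradiction.* Let $\varphi_j$ be the probability that the level-$j$ output has length at least $\ell/2$. Outputs at level $J$ have length less than $2^J$ and mean length at least $\ell$. Thus $\varphi_J\ge2^{-J}$.

For a fixed starting point $x$, the possible outputs of length at most $\ell$ take $x$ to $2\rho$-separated points of $E$, because $\mathcal D$ holds. There are at most $N$ such outputs. By (10), the output length lies in $[\ell/2,\ell]$ with probability at most $N2^{-\ell/2}$.

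If $|vsu|>\ell$, then $|u|\ge\ell/2$ or $|v|\ge\ell/2$. Each of these events has probability at most $\varphi_{j-1}$, since $q_j\le1$. Therefore
$$
\varphi_j\le N2^{-\ell/2}+2\varphi_{j-1},\qquad\varphi_0=0.
$$
It follows that $2^{-J}\le\varphi_J\le2^{J-\ell/6}$. This is impossible for large $k$, since $J=O(\log\ell)$. ∎

### 5.3 The expected fraction of large singular values

**Lemma 11.** *For $n=n_0$ we have $\mathbb E\,\tau_\lambda(\alpha/4)\le k^{-c}$.*

*Proof.* By (7), it suffices to bound $\tau_\lambda(\alpha/4)$ for fixed gates in $\mathcal D$. Norms of functions are taken in $L^2(\mu)$.

Let $h\ge0$ vanish outside a small set, and put $h_i(x)=h(U_i^{-1}x)$. Integrating Lemma 10 over the level sets of $h^2$ gives
$$
\frac1n\sum_i\int\min(h,h_i)^2\,d\mu\le\beta\|h\|^2.
$$
Since $hh_i=\min(h,h_i)\max(h,h_i)$, the Cauchy–Schwarz inequality gives $\frac1n\sum_i\langle h,h_i\rangle\le\sqrt{2\beta}\,\|h\|^2$.

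Define $K_jf(x)=\mathbb E f(s_j^{-1}x)$, where $s_j$ is the $j$-th letter of the random word from Section 2. In both settings $\langle K_jh,h\rangle=\frac1n\sum_i\langle h,h_i\rangle$. Suppose that $f,f'\ge0$ vanish outside a common small set. Taking $h=f/\|f\|+f'/\|f'\|$ when both are nonzero, we obtain
$$
\langle K_jf,f'\rangle\le\zeta\,\|f\|\,\|f'\|,\qquad\zeta=4\sqrt{2\beta}=\alpha/8.\tag{11}
$$

Let $F_j(x)$ be the probability that $\mathrm{dist}(u_j,x)<\rho$. Then $F_j=K_jF_{j-1}$ and $\int F_j\,d\mu=V(\rho)$, where $V(\rho)$ is the volume of a ball of radius $\rho$. Put $\theta=2/N$ and $f_j=(F_j-\theta)_+$. We have
$$
\|F_j-f_j\|^2\le\theta V(\rho).
$$
Open balls of radius $\rho$ around $2\rho$-separated points are disjoint. So $\{F_j>\theta\}$ contains at most $N/2$ such points, and (11) applies to $f_{j-1}$ and $f_j$. This gives
$$
\|f_j\|^2\le\langle K_jF_{j-1},f_j\rangle\le\Big(\zeta\|f_{j-1}\|+\sqrt{\theta V(\rho)}\Big)\|f_j\|.
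$$
Iterating, we find $\|F_L\|\le(\zeta^L+3\sqrt\theta)\sqrt{V(\rho)}$ for every $L$.

For independent copies $u,v$ of $u_L$, the number $\|F_L\|^2$ is the expected volume of the intersection of the balls of radius $\rho$ around $u$ and $v$. Hence
$$
\|F_L\|^2\ge V(\rho/2)\,\mathbb P_{u,v}\big(\mathrm{dist}(u,v)<\rho/2\big).
$$
Since $V(\rho)\le CV(\rho/2)$, formula (4) and Lemma 5 give
$$
\mathrm{tr}\,(T^*T)^L\le C\big(\zeta^{2L}+\theta+k^{-1/2}\big).
$$
As $\theta\le k^{-c}$, we can choose $L\ge c\log k$ with $\zeta^{2L}\ge\theta+k^{-1/2}$. Markov's inequality then gives $\tau_\lambda(2\zeta)\le C4^{-L}\le k^{-c}$. ∎

### 5.4 The upper bound and the threshold

*Proof of Theorem 3.* Split the gates into $B=\lfloor n/n_0\rfloor$ groups of $n_0$ gates, with fewer than $n_0$ left over. We may assume $B\ge2/\alpha$. Let $T_i$ be the block of the moment operator of the $i$-th group. Let $P_i$ be the spectral projection of $T_i^*T_i$ onto $(\alpha^2/16,1]$.

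Conjugating all gates by one element preserves their law. By Schur's lemma $\mathbb EP_i$ is scalar, and by Lemma 11 this scalar is at most $k^{-c}$.

For a unit vector $\psi$ we have $\|T_i\psi\|^2\le\alpha^2/16+\langle\psi,P_i\psi\rangle$. Therefore
$$
\delta(\nu_\mathcal S,\lambda)\le\Big(\frac{\alpha^2}{16}+\frac1B\Big\|\sum_iP_i\Big\|\Big)^{1/2}+\frac1B .
$$
The right side is less than $\alpha$ if $\|\sum_iP_i\|<\alpha^2B/8$. By Fact 3,
$$
\mathbb P\big(\delta(\nu_\mathcal S,\lambda)>\alpha\big)\le d_\lambda\Big(\frac{8e\,k^{-c}}{\alpha^2}\Big)^{\alpha^2B/8}.
$$
By (3), this is at most $d_\lambda^{-cB}$ once $B$ and $d_\lambda$ exceed suitable constants. The theorem follows because $n_0\le C\log\log d_\lambda$. ∎

*Proof of Corollary 4.* Write $l=\log\log d_\lambda$ and $D=nd^2$. Whenever $n=O(l)$ and (2) holds, Theorem 2 gives $\kappa\le D/m+o(1)$.

If $n=o(l)$, take $m=\lceil l\rceil$. Then $\binom{D+m}m=e^{o(l)}$, so (2) eventually holds and $\kappa\to0$.

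If $n\le al$ along a subsequence, choose $a'>0$ so small that $a'\log\big(e(1+ad^2/a')\big)\le1/2$. Take $m=\lceil a'l\rceil$. Then
$$
\binom{D+m}m\le\big(e(1+ad^2/a')\big)^m=O\big(\sqrt{\log d_\lambda}\big).
$$
Again (2) eventually holds, so $\kappa$ stays bounded along this subsequence.

Finally, if $n/l\to\infty$, then $\kappa\to\infty$ by Theorem 3. ∎
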